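\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{excont}{Example \ref{ex:roots} (cont'd)}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\ER}{\exists\Rm}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf Two-Player Polynomial Games Are Universal\\ and FIXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the exact Nash equilibria of games in which two players each choose a point of $[-1,1]$ and receive polynomial payoffs. Such games are often treated as close relatives of bimatrix games. We show that their equilibria are as complicated as those of finite games with any number of players. Every nonempty compact semialgebraic set is homeomorphic, through a moment map, to the whole equilibrium set of such a game. The possible sets of equilibrium payoffs are exactly the nonempty compact semialgebraic subsets of the plane. For rational coefficients, computing the generalized moments of an exact equilibrium is FIXP-complete, and deciding whether some equilibrium reaches a given payoff is $\ER$-complete. Even in the zero-sum case, approximating the moments of an optimal strategy to polynomially many bits is PosSLP-hard. The constructions share one device: equilibrium forces a player's cost polynomial to be a perfect square up to a constant, and this makes his moments exact quadratic functions of his opponent's mixed strategy.
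\end{abstract}

\section{Introduction}

Among games with a continuum of strategies, the polynomial games of Dresher, Karlin, and Shapley \cite{dks,karlin} look the most like matrix games. Payoffs are bilinear in finitely many moments, equilibria can be taken finitely supported, and the zero-sum case reduces to one semidefinite program \cite{parrilo}. Stein, Ozdaglar, and Parrilo \cite{sop} developed the nonzero-sum theory. They bounded supports by the rank of the game and gave an algorithm for $\epsilon$-equilibria with two players. For exact equilibria they obtained a nonconvex program in the moments. They observed that the complexity theory of equilibria had not reached continuous games, asked whether exact methods for finite games carry over, and doubted that a Lemke--Howson method could.

Behind these questions lies a structural one. Finite games change character between two and three players. A bimatrix game with rational payoffs has a rational equilibrium, which pivoting finds \cite{lh}, and its equilibrium payoffs form a finite union of rectangles \cite{lsv}. With three players, arbitrary algebraic numbers and varieties appear \cite{bubelis,datta}. Two-player polynomial games are bilinear like the first class, but their moment spaces are curved. All of the curvature comes from the single curve $(x,x^2,\ldots,x^d)$, so one might expect their equilibria to retain some special structure. We show that they do not.

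Our first contribution is a \emph{realization theorem} (Theorem \ref{thm:main}). It turns any system of quadratic fixed point equations on a cube into a two-player polynomial game on $[-1,1]^2$ whose equilibria correspond exactly, and one to one, to the solutions. The degree of the game is linear in the size of the system. As a consequence, every nonempty compact semialgebraic set is homeomorphic to the equilibrium set of such a game. We also characterize the equilibrium payoff sets of polynomial games with any number $n\geq 2$ of players.

Our second group of results concerns computation, for games given by dense lists of rational coefficients. Finding the generalized moments of an exact equilibrium, the problem formulated in \cite[Section 4.1]{sop}, is FIXP-complete for each $n\geq2$. Deciding whether an equilibrium with a prescribed lower bound on a payoff exists is complete for the existential theory of the reals, $\ER$. A game of degree and rank $O(m)$ can have a unique equilibrium whose payoff has algebraic degree $2^m$. Finally, locating an optimal strategy of a zero-sum game to high precision is as hard as deciding the sign of an integer given by an arithmetic circuit.

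The difficulty in all of these results is exactness. Reductions between finite games assign a block of strategies to each gate and prescribe the payoffs block by block. A polynomial on an interval cannot be prescribed in this way, since its values on one subinterval determine it everywhere. Interpolation makes the interference between blocks exponentially small. That is enough for $\epsilon$-equilibria, but any error at all can destroy the solution set of a system of equations. We instead perform all the multiplications at once, through one polynomial identity.

Our work draws on several literatures. For finite games with at least three players, universality goes back to Bubelis \cite{bubelis} and Datta \cite{datta}. Balkenborg and Vermeulen \cite{bv} realize compact connected semialgebraic sets as equilibrium components. Levy \cite{levy} and Vigeral and Viossat \cite{vv} realize nonempty compact semialgebraic sets as projections of equilibrium sets, using additional players. These constructions obtain products from the independent randomizations of two or more opponents, which a two-player game does not have.

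In complexity theory, bimatrix games are PPAD-complete \cite{dgp,cdt}. Etessami and Yannakakis \cite{ey} introduced FIXP and proved that three-player finite games are complete for it, and Schaefer and \v{S}tefankovi\v{c} \cite{ss} proved $\ER$-completeness of a related decision problem. Embedding a bimatrix game shows that two-player polynomial games are PPAD-hard, but says nothing about FIXP. Other work treats membership in FIXP for concave games \cite{fhhh}, pure equilibria with polynomial payoffs \cite{nt}, and correlated equilibria when the dimension of the strategy spaces grows \cite{adf}. Here the strategy spaces are fixed intervals and only the payoffs grow, which is the regime singled out in \cite{sop}. We borrow two ideas: the use of a high-stakes hide-and-seek game to balance probabilities \cite{dgp}, and, for membership in FIXP, the virtual roots of \cite{glm}.

Section \ref{sec:basic} fixes notation and proves three lemmas on polynomials. Section \ref{sec:structure} proves the realization theorem and the characterizations that follow from it. Section \ref{sec:comp} contains the complexity results, and Section \ref{sec:conc} lists some open questions.

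\section{Basic Theory of Games on the Square}
\label{sec:basic}

We write $\|f\|$ for the maximum of $|f|$ on $[-1,1]$. For real $t$ we put $t_+=\max(0,t)$ and $\clip(t)=\min(1,t_+)$.

\begin{definition}
An $n$-player \textbf{polynomial game} has pure strategy spaces $[-1,1]$ and polynomial utilities $u_1,\ldots,u_n$. Mixed strategies are Borel probability measures, with the weak* topology, and an \textbf{equilibrium} is a Nash equilibrium in mixed strategies. A two-player polynomial game is called a \textbf{game on the square}. We denote its pure strategies by $x,y$ and its mixed strategies by $\sigma,\tau$.
\end{definition}

The equilibria form a nonempty compact set \cite{glicksberg}. By continuity, every point in the support of an equilibrium strategy is a best response. If the utilities have degree at most $d$ in each variable, any mixed strategy can be replaced by one with at most $d+2$ atoms and the same moments up to order $d$ \cite{sop}.

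\begin{definition}
A \textbf{quadratic system} is a map $G:\Rm^m\to\Rm^m$ whose components are polynomials of degree at most two. Its set of \textbf{solutions} is
\[
\Sol(G)=\{v\in[0,1]^m : v_k=\clip(G_k(v))\text{ for all }k\}.
\]
\end{definition}

For $t\in[0,1]$, the equation $t=\clip(t+g)$ says that $t=1$ if $g>0$ and $t=0$ if $g<0$.

\begin{example}
\label{ex:roots}
Let $v_0=1/2$ and $G_k(v)=v_k+v_{k-1}-v_k^2$ for $1\leq k\leq m$. If $0<v_{k-1}<1$, the $k$th equation forces $v_k=\sqrt{v_{k-1}}$. So there is one solution, and it has $v_m=2^{-1/2^m}$. We return to this system in Section \ref{sec:comp}.
\end{example}

The first lemma is the source of all the exact equations below.

\begin{lemma}
\label{lem:square}
Let $Q,r,s$ be real polynomials with $\deg Q=N$, $\deg r^2<N$, and $\deg s<N$. Suppose that
\[
c=Q^2-2Qr+s
\]
attains its minimum $\mu$ over $[-1,1]$ at $N$ distinct interior points. Then $s=r^2+\mu$ identically, and hence $c=(Q-r)^2+\mu$.
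\end{lemma}

\begin{proof}
The polynomial $c-\mu$ has degree $2N$ and $N$ distinct double roots. Thus $c-\mu=\tilde Q^2$, where $\tilde Q$ has the same degree and leading coefficient as $Q$. It follows that
\[
(Q-r-\tilde Q)(Q-r+\tilde Q)=r^2-s+\mu .
\]
The second factor has degree $N$ and the right side has degree less than $N$. So the first factor is zero.
\end{proof}

To apply the lemma we make $Q$ large, so that the minimizers stay near its roots. Given $N$, define the \textbf{nodes} $a_i=-1+2i/(N+1)$ for $1\leq i\leq N$. Let $L_i$ be the polynomial of degree less than $N$ with $L_i(a_j)=\delta_{ij}$. The \textbf{weights} of a mixed strategy $\sigma$ are $w_i=\int L_i\,d\sigma$. They sum to one, though they may be negative, and
\begin{equation}
\label{eq:weights}
\int f\,d\sigma=\sum_{i=1}^N w_if(a_i)\qquad\text{whenever }\deg f<N.
\end{equation}
Given numbers $C>B\geq\max(1,\|L_1'\|,\ldots,\|L_N'\|)$ and $0<\theta\leq1$, put
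\begin{equation}
\label{eq:Q}
\delta=\frac{\theta}{8NB},\qquad Q(x)=C\delta^{-N}\prod_{i=1}^N(x-a_i),\qquad I_i=(a_i-\delta,a_i+\delta).
\end{equation}
The \textbf{windows} $I_i$ have disjoint closures contained in $(-1,1)$, and
\begin{equation}
\label{eq:windows}
|Q|\geq C\text{ outside the windows},\qquad |L_i-\delta_{ij}|\leq\frac{\theta}{8N}\text{ on }I_j.
\end{equation}

\begin{lemma}
\label{lem:quad}
Let $Q$ be as in \eqref{eq:Q}, and let $\deg r<N$ and $\|r\|\leq B$. If $\sum_iw_i=1$ and $w_i\geq\theta$ for all $i$, there is exactly one mixed strategy with weights $w$ that is supported on the roots of $Q-r$.
\end{lemma}

\begin{proof}
At the two ends of a window, $Q$ has opposite signs and $|Q|>B$. So $Q-r$ has a root $x_j$ in each $I_j$, and it has no others. The masses $p_j$ at these roots must satisfy $\sum_jL_i(x_j)p_j=w_i$. By \eqref{eq:windows}, the matrix of this system is within $\theta/8$ of the identity in the $\ell^\infty$ operator norm. Hence there is a unique solution, and $|p_j-w_j|\leq\theta/7$. The $p_j$ are therefore positive. They sum to one because $\sum_iL_i=1$.
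\end{proof}

The last lemma lets us give the second player a finite set of actions while we design a game.

\begin{lemma}
\label{lem:finite}
Suppose player $1$ chooses $x\in[-1,1]$, player $2$ chooses $j\in\{1,\ldots,M\}$, and the payoffs $U_i(x,j)$ are polynomials in $x$. There are distinct points $b_1,\ldots,b_M$ and a game on the square that has the same equilibria and equilibrium payoffs once $j$ is identified with $b_j$. Its degree in $x$ is unchanged, its degree in $y$ is $2M$, and it is zero-sum if the given game is. For rational payoffs it is rational and computable in polynomial time.
\end{lemma}

\begin{proof}
Let $b_j=-1+2j/(M+1)$ and $\Omega(y)=\prod_j(y-b_j)$. Let $H_j$ be the polynomial of degree less than $2M$ with $H_j(b_l)=\delta_{jl}$ and $H_j'(b_l)=0$ for all $l$. Define
\[
u_1=\sum_jU_1(x,j)H_j(y)+A\,\Omega(y)^2,\qquad u_2=\sum_jU_2(x,j)H_j(y)-A\,\Omega(y)^2.
\]
These agree with the given payoffs when $y=b_j$. If $b_l$ is a point nearest to $y$, then
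\[
|H_j(y)-\delta_{jl}|\leq\|H_j''\|(y-b_l)^2,\qquad \Omega(y)^2\geq(M+1)^{-2M}(y-b_l)^2.
\]
Take $A>(M+1)^{2M}\sum_j\|H_j''\|\,\|U_2(\cdot,j)\|$. Then $u_2(x,y)<u_2(x,b_l)$ for every $x$ unless $y=b_l$. So each added strategy is strictly dominated by an original one, and the equilibria do not change. For rational data, bound each norm by the sum of the absolute values of the coefficients.
\end{proof}

\section{The Equilibria of a Game on the Square}
\label{sec:structure}

In this section we first realize the solutions of a quadratic system as equilibria. We then use this to characterize equilibrium sets and payoff sets.

\subsection{Realizing quadratic systems}

\begin{theorem}
\label{thm:main}
Let $G$ be a quadratic system in $m$ variables in which $\nu$ distinct products $v_kv_l$ with $k\neq l$ occur. Let $\pi_1,\pi_2$ be affine functions on $\Rm^m$. There are a game on the square of degree $O(m+\nu)$, polynomials $H_1,\ldots,H_m$, and a number $R>0$ such that:
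\begin{itemize}
\item[(a)] The map $(\sigma,\tau)\mapsto v$ given by $v_k=R\int H_k\,d\tau$ is a homeomorphism from the set of all equilibria onto $\Sol(G)$.
\item[(b)] At every equilibrium, $u_i(\sigma,\tau)=\pi_i(v)$ for $i=1,2$.
\end{itemize}
If $G,\pi_1,\pi_2$ are rational, these objects are rational and computable in polynomial time.
\end{theorem}

The idea is as follows. Player $2$ encodes $v$ in the probabilities of some of her actions, and these determine the polynomial $r$ in player $1$'s cost $Q^2-2Qr+s$. Her other actions determine $s$, and she uses them to drive player $1$ into all $N$ windows. By Lemma \ref{lem:square}, he then plays only roots of $Q-r$. For such a strategy and any polynomial $\psi$,
\[
\int Q^2\psi\,d\sigma=\int r^2\psi\,d\sigma .
\]
The left side is an ordinary moment of $\sigma$, so it can serve as a payoff to player $2$. When $\psi$ has low degree and the weights of $\sigma$ are uniform, the right side is a quadratic function of $v$, which we can prescribe by choosing $\psi$.

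\begin{proof}
\emph{Step 1: A complementarity problem.} For $z=(v,v')\in\Rm^{2m}$ and $1\leq k\leq m$, put
\[
P_k(z)=1-v'_k-v_k,\qquad P_{m+k}(z)=1-G_k(v)-v'_k .
\]
Consider the conditions
\begin{equation}
\label{eq:ncp}
z_k\geq0,\qquad P_k(z)\leq0,\qquad z_kP_k(z)=0\qquad(1\leq k\leq 2m).
\end{equation}
They say that $v'_k=(1-G_k(v))_+$ and $v_k=(1-v'_k)_+=\clip(G_k(v))$. So $z\mapsto v$ is a bijection from their solutions onto $\Sol(G)$.

Let $B_0$ bound every $|G_k|$ on $[0,2]^m$, and let $R=2m(4+B_0)$. For $z\geq0$ we have
\begin{equation}
\label{eq:bound}
P_k(z)>-1\text{ whenever }z_k>0\quad\Longrightarrow\quad\sum_kz_k<R/2 .
\end{equation}
Indeed, the hypothesis gives first $v_k<2$ for all $k$, and then $v'_k<2+B_0$.

\medskip\noindent
\emph{Step 2: Encoding by polynomials.} List the following affine functions as $\lambda_1,\ldots,\lambda_D$: first the constant $1$, then all $z_k$ and $1+z_k$, and then $v_k+v_l$ for each of the $\nu$ products. Thus $D=1+4m+\nu$. Each of $P_1,\ldots,P_{2m}$, and also $P_0(z):=\pi_2(v)$, is a linear combination of the squares $\lambda_j^2$.

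Let $N=4D$. Let $r_z$ be the polynomial of degree less than $D$ with $r_z(a_j)=\lambda_j(z)$ for $j\leq D$. It depends affinely on $z$. Each $P_k(z)$ is then a fixed linear functional of $r_z^2$. The form $\frac1N\sum_if(a_i)g(a_i)$ is an inner product on polynomials of degree at most $2D-2$. So there are polynomials $\psi_k$ of degree at most $2D-2$ with
\begin{equation}
\label{eq:psi}
P_k(z)=\frac1N\sum_{i=1}^N\psi_k(a_i)\,r_z(a_i)^2\qquad\text{for all }z\text{ and }0\leq k\leq2m .
\end{equation}
Note that $\deg(\psi_kr_z^2)\leq4D-4<N$.

Choose $B\geq1$ to bound all $\|L_i\|$, $\|L_i'\|$, and $\|\psi_k\|$, and also $\|r_z\|$ for all $z\geq0$ with $\sum_kz_k\leq R$. Set
\[
\Lambda=4NB^2,\qquad C=8\Lambda B,\qquad K=4N^2B^4C,\qquad\theta=1/N,
\]
and define $Q$ and the windows by \eqref{eq:Q}.

\medskip\noindent
\emph{Step 3: The game.} Player $2$ has $2m$ \emph{main} actions and $N$ \emph{guard} actions. Write $z_k/R$ for her probability of main action $k$ and $q_i$ for her probability of guard $i$. Player $1$ chooses $x\in[-1,1]$ and receives $-c(x)$, where
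\[
c=Q^2-2Qr_z+s,\qquad s=\Lambda\sum_iq_iL_i .
\]
This expression is affine in player $2$'s mixed strategy, so it is the expectation of its values at her pure actions. Player $2$ receives
\[
Q(x)^2\psi_k(x)\ \text{ from main action }k,\qquad K\bigl(L_i(x)-1/N\bigr)\ \text{ from guard }i .
\]
Against a strategy with weights $w$, guard $i$ earns $K(w_i-1/N)$. These numbers sum to zero. So her best payoff is nonnegative, and if she uses every guard in equilibrium then $w_i=1/N$ for all $i$.

\medskip\noindent
\emph{Step 4: Player $1$ uses every window.} Fix an equilibrium $(\sigma,z,q)$ and write $r=r_z$. Since $Q(a_i)=0$, every $x\in\supp\sigma$ satisfies
\begin{equation}
\label{eq:compare}
(Q(x)-r(x))^2+s(x)-r(x)^2=c(x)\leq c(a_i)=\Lambda q_i\qquad\text{for all }i.
\end{equation}
Hence $(Q-r)^2\leq\Lambda+\Lambda B+B^2\leq3\Lambda B$ on the support. There we get $Q^2\leq6\Lambda B+2B^2\leq C$. As $C>1$, \eqref{eq:windows} shows that $\sigma$ is supported in the windows, and that
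\begin{equation}
\label{eq:mass}
|w_i-\sigma(I_i)|\leq\frac1{8N}.
\end{equation}
We claim that
\begin{equation}
\label{eq:near}
\left|w_i-\frac1N\right|\leq\frac1{4NB^3}\qquad\text{for all }i.
\end{equation}

Suppose first that $z\neq0$. Some main action is a best response, and it earns at most $CB$. So $w_i-1/N\leq CB/K$ for all $i$. These differences sum to zero, so each has absolute value at most $NCB/K$. This is \eqref{eq:near}.

Suppose instead that $z=0$, and choose $j$ with $q_j\geq1/N$. Guard $j$ is a best response, so $w_j\geq1/N$. By \eqref{eq:mass} there is a point $x\in I_j\cap\supp\sigma$. By \eqref{eq:windows} we have $s(x)\geq\Lambda(q_j-\frac1{8N})$. Now \eqref{eq:compare} gives
\[
q_i\geq q_j-\frac1{8N}-\frac{B^2}{\Lambda}\geq\frac5{8N}\qquad\text{for all }i.
\]
Every guard is used, so the weights are uniform and \eqref{eq:near} holds again.

By \eqref{eq:mass} and \eqref{eq:near}, every window has positive probability.

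\medskip\noindent
\emph{Step 5: The equations hold exactly.} We have found $N$ distinct interior minimizers of $c$. If $\mu$ is the minimum, Lemma \ref{lem:square} gives
\begin{equation}
\label{eq:exact}
Q=r\text{ on }\supp\sigma,\qquad\Lambda q_i=r(a_i)^2+\mu\quad\text{for all }i.
\end{equation}
By \eqref{eq:weights}, main action $k$ therefore earns
\begin{equation}
\label{eq:pay}
\int Q^2\psi_k\,d\sigma=\int r^2\psi_k\,d\sigma=\sum_iw_i\,\psi_k(a_i)\,r(a_i)^2 .
\end{equation}
By \eqref{eq:psi} and \eqref{eq:near}, this is within $1/4$ of $P_k(z)$. An action that is used earns at least zero, so $P_k(z)\geq-1/4$ whenever $z_k>0$. Then \eqref{eq:bound} gives $\sum_iq_i>1/2$. By \eqref{eq:exact}, any two of the $q_i$ differ by at most $B^2/\Lambda=1/(4N)$. So all of them are positive.

Thus the weights are exactly uniform, and player $2$'s equilibrium payoff is exactly zero. The payoff \eqref{eq:pay} now equals $P_k(z)$, and her optimality conditions are \eqref{eq:ncp}.

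Moreover, $z$ determines the equilibrium. The numbers $q_i$ and $\mu$ are fixed by \eqref{eq:exact} together with $\sum_iq_i=1-\sum_kz_k/R$. The strategy $\sigma$ is fixed by Lemma \ref{lem:quad}.

\medskip\noindent
\emph{Step 6: Every solution occurs.} Let $z$ satisfy \eqref{eq:ncp}. By \eqref{eq:bound}, $\sum_kz_k<R/2$. Define $q$ and $\mu$ by $\Lambda q_i=r_z(a_i)^2+\mu$ and $\sum_iq_i=1-\sum_kz_k/R$. As in Step 5, all $q_i$ are positive. The polynomials $s$ and $r_z^2+\mu$ have degree less than $N$ and agree at the nodes, so $c=(Q-r_z)^2+\mu$.

Let $\sigma$ be the strategy with uniform weights on the roots of $Q-r_z$, given by Lemma \ref{lem:quad}. It is a best response for player $1$. Against it the guards earn zero and main action $k$ earns $P_k(z)$. By \eqref{eq:ncp}, player $2$'s strategy is a best response too.

\medskip\noindent
\emph{Step 7: Payoffs and size.} Since $r_z(a_1)=1$, player $1$'s equilibrium payoff is $-\mu=1-\Lambda q_1$. Add $\Lambda q_1-1+\pi_1(v)$ to his utility. This is the expectation of a function of player $2$'s action alone. Add $Q(x)^2\psi_0(x)$ to player $2$'s utility. By \eqref{eq:pay} with $k=0$, this term has expectation $\pi_2(v)$ at every equilibrium. Neither addition affects best responses, and (b) now holds.

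Apply Lemma \ref{lem:finite}, numbering the main actions first and taking the $H_k$ from its proof. In equilibrium, $\int H_k\,d\tau$ is the probability of action $k$. So the map in (a) is a continuous bijection from a compact space onto $\Sol(G)$, and hence a homeomorphism.

The game has degree at most $2N+2D$ in $x$ and degree $2(2m+N)$ in $y$. For rational input, the polynomials $L_i$, $r_z$, and $\psi_k$ are found by solving rational linear systems of polynomial size. The bounds $B_0$ and $B$ can be read from coefficients. All the remaining constants, including $C\delta^{-N}$, then have polynomial bit length.
\end{proof}

The proof uses the continuum of strategies of only one player. The same conclusions hold for games in which the other player has $O(m+\nu)$ actions.

\subsection{Characterizations of equilibrium sets and payoff sets}

By a \textbf{circuit} we mean here a straight-line program with real constants and the operations $+$, $-$, $\times$, and $t\mapsto t_+$. Circuits can compute $\max$, $\min$, and $\clip$.

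\begin{lemma}
\label{lem:circuit}
Let a circuit compute $F:[0,1]^k\to[0,1]^k$, and let $T\geq1$ bound the absolute values of all its gates on the cube. There is a quadratic system whose solution set is mapped bijectively onto the fixed points of $F$ by a coordinate projection. For rational data it is computable in polynomial time from the circuit and $T$.
\end{lemma}

\begin{proof}
Use one variable for each input and one for each gate. Store the value of an arithmetic gate as $T(2\gamma-1)$, where $\gamma$ is its variable. Impose $\gamma=\clip((g+T)/2T)$, where $g$ is the operation applied to the stored arguments. Store the value of a gate $g_+$ as $T\gamma$, and impose $\gamma=\clip(g/T)$. All these expressions have degree at most two. By induction along the circuit, the inputs determine the gate variables and every stored value is correct. Finally, equate each input with the clipped value of the corresponding output.
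\end{proof}

\begin{theorem}
\label{thm:universal}
\mbox{}
\begin{itemize}
\item[(a)] A set $E\subseteq\Rm^k$ is nonempty, compact, and semialgebraic if and only if there are a game on the square and polynomials $h_1,\ldots,h_k$ such that
\[
(\sigma,\tau)\mapsto\Bigl(\int h_1\,d\tau,\ldots,\int h_k\,d\tau\Bigr)
\]
is a homeomorphism from the set of all equilibria onto $E$.
\item[(b)] For $n\geq2$, a set $E\subseteq\Rm^n$ is the set of equilibrium payoffs of an $n$-player polynomial game if and only if it is nonempty, compact, and semialgebraic.
\end{itemize}
In both parts, if $E$ is defined over $\mathbb Q$ then the game can be taken to have rational coefficients.
\end{theorem}

\begin{proof}
The equilibrium set is nonempty and compact, so its continuous images are too. The images in (a) and (b) involve finitely many moments. They are unchanged if we restrict to strategies with a suitably bounded number of atoms. The equilibrium conditions are then a first-order formula in the atoms and their masses. So the images are semialgebraic by the Tarski--Seidenberg theorem.

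Conversely, let $E$ be nonempty, compact, and semialgebraic. After an affine change of coordinates, assume $E\subseteq[0,1]^k$. A closed semialgebraic set is a finite union $\bigcup_i\bigcap_j\{p_{ij}\geq0\}$ of finite intersections, with the $p_{ij}$ polynomials \cite[Theorem 2.7.2]{bcr}. So $E$ is the zero set of the circuit
\[
h(v)=\clip\Bigl(\min_i\max_j\,(-p_{ij}(v))_+\Bigr).
\]
Fix $e\in E$. The map $F(v)=v+h(v)(e-v)$ takes the cube into itself, and its fixed points are exactly the points of $E$. Lemma \ref{lem:circuit} and Theorem \ref{thm:main}(a) now give (a). The affine change of coordinates is absorbed into the $h_l$.

For (b), take $k=n$ and let $\pi_1,\pi_2$ be the first two original coordinates. Give each player $i\geq3$, with pure strategy $s_i$, the utility $h_i(y)-s_i^2$. He plays $0$, affects nobody else, and receives the $i$th coordinate.

Suppose $E$ is defined over $\mathbb Q$. The same construction over the field of real algebraic numbers gives a circuit $F$ whose constants are algebraic. We eliminate these constants. Write each one as $\alpha=a+b\xi^*$, where $a,b$ are rational and $\xi^*$ is the only zero in $[0,1]$ of a rational polynomial $p$ with $p(0)>0>p(1)$. Such a form comes from an isolating interval for $\alpha$. Add a coordinate $\xi$ with the update $\xi\mapsto\clip(\xi+p(\xi))$, whose only fixed point is $\xi^*$. Replace $\alpha$ by $a+b\xi$ in the circuit and clip its outputs. The new circuit is rational, and its fixed points project bijectively onto $E$.
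\end{proof}

For example, the equilibrium set of any finite game, with any number of players, is homeomorphic to that of a game on the square. The equilibrium payoffs of a game on the square can form a circle, an annulus, or a disc together with an isolated point.

\section{Computation of Exact Equilibria}
\label{sec:comp}

In this section all coefficients are rational. Following \cite{sop}, we describe a game in separable form. For each player $i$ the input lists univariate polynomials $f_{i,1},f_{i,2},\ldots$, each by all of its coefficients. It gives each utility as a linear combination of products $f_{1,j_1}(s_1)\cdots f_{n,j_n}(s_n)$. The \textbf{exact equilibrium problem} asks for the generalized moments $\int f_{i,j}\,d\sigma_i$ of some equilibrium $(\sigma_1,\ldots,\sigma_n)$.

Exact answers can be algebraically complicated even when the equilibrium is unique.

\begin{excont}
Apply Theorem \ref{thm:main} with $\pi_1(v)=v_m$. Here $\nu=0$, so the game has degree $O(m)$, and hence rank $O(m)$ in the sense of \cite{sop}. It has a unique equilibrium. Player $1$'s payoff is $2^{-1/2^m}$, which has degree $2^m$ over $\mathbb Q$ by Eisenstein's criterion.
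\end{excont}

\subsection{Nonzero-sum games}

We recall the class FIXP from \cite{ey}. Its basic problem is to find a fixed point of a continuous map from a rational polytope to itself, given by a straight-line program with rational constants and the operations $+,-,\times,/,\max,\min$. The class consists of the search problems that are SL-reducible to this one. An \textbf{SL-reduction} maps instances in polynomial time. It recovers each coordinate of a solution as $at+b$, where $t$ is one coordinate of a solution of the new instance. The choice of coordinate and the rationals $a,b$ are computed from the instance in polynomial time. Finding the probabilities of an exact equilibrium of a three-player finite game is FIXP-complete under these reductions \cite{ey}.

To place polynomial games in FIXP, we must express global maximization of a polynomial by fixed point equations. We do this by locating the roots of its successive derivatives, in a variant of the virtual roots of \cite{glm}.

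\begin{lemma}
\label{lem:roots}
Let $p$ have degree at most $d$, where $d\geq1$. Set $t_{k,0}=-1$ and $t_{k,d-k+1}=1$ for $1\leq k\leq d$. For $1\leq k<d$ and $1\leq j\leq d-k$, consider the equation
\begin{equation}
\label{eq:roots}
t_{k,j}=\max\Bigl(\alpha,\ \min\bigl(\beta,\ t_{k,j}-f(t_{k,j})(f(\beta)-f(\alpha))\bigr)\Bigr),
\end{equation}
where $f=p^{(k)}$, $\alpha=t_{k+1,j-1}$, and $\beta=t_{k+1,j}$. These equations have a solution. In every solution, one of $t_{1,0},\ldots,t_{1,d}$ maximizes $p$ over $[-1,1]$.
\end{lemma}

\begin{proof}
Proceed downward in $k$. If the points of level $k+1$ are in nondecreasing order, the right side of \eqref{eq:roots} is a continuous function of $t_{k,j}$ with values in $[\alpha,\beta]$. So a solution exists, and the points of level $k$ are again in order.

We claim that $p^{(k)}$ does not change sign between consecutive points of level $k$. This is clear if $p^{(k)}$ is constant, and in particular for $k=d$. Otherwise let $\zeta\in[-1,1]$ be a zero of $f=p^{(k)}$. It lies in some interval $[\alpha,\beta]$ between consecutive points of level $k+1$ with $\alpha<\beta$. By induction $f$ is monotone there, and strictly so because it is a nonconstant polynomial. Hence $f(t)(f(\beta)-f(\alpha))$ has the sign of $t-\zeta$ on that interval, and \eqref{eq:roots} forces $t_{k,j}=\zeta$. Every zero of $f$ is thus a point of level $k$, which proves the claim. Taking $k=1$ shows that $p$ is monotone between consecutive points of level $1$.
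\end{proof}

\begin{theorem}
\label{thm:fixp}
For every $n\geq2$, the exact equilibrium problem for $n$-player polynomial games is FIXP-complete under SL-reductions.
\end{theorem}

\begin{proof}
\emph{Membership.} Let $d\geq 1$ bound the degrees. Give each player variables $t_{k,j}\in[-1,1]$ as in Lemma \ref{lem:roots}, and a probability vector $(\omega_0,\ldots,\omega_d)$. These represent the strategy with mass $\omega_j$ at $t_{1,j}$. Let $p$ be his payoff polynomial against the strategies represented by the others. Its coefficients are computed by a program of polynomial size.

Update the $t_{k,j}$ by the right side of \eqref{eq:roots}. Update the masses by Nash's map
\[
\omega_j\mapsto\frac{\omega_j+g_j}{1+\sum_lg_l},\qquad g_j=\Bigl(p(t_{1,j})-\sum_l\omega_l\,p(t_{1,l})\Bigr)_+ .
\]
This defines a continuous map from a product of intervals and simplices to itself. At a fixed point, $g_j=\omega_j\sum_lg_l$ for all $j$. Some $j$ with $\omega_j>0$ earns at most the average and has $g_j=0$, so all $g_l$ vanish. By Lemma \ref{lem:roots}, the represented strategy is a best response. Append the required generalized moments as further coordinates, each ranging over a sufficiently large interval.

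\emph{Hardness.} Take a three-player finite game. Introduce a variable $p_{ia}\in[0,1]$ for each action $a$ of player $i$, and a variable $\mu_i\in[0,1]$ for each player. The payoff of action $a$ is a bilinear form in the variables of the other two players. Multiply these forms by a small positive rational and add $1/2$, to obtain functions $U_{ia}$ with values in $[1/3,2/3]$ on the whole cube. Consider the quadratic system
\[
p_{ia}=\clip\bigl(p_{ia}+U_{ia}-\mu_i\bigr),\qquad\mu_i=\clip\Bigl(\mu_i+\sum_ap_{ia}-1\Bigr).
\]
If $\sum_ap_{ia}>1$ in a solution, then $\mu_i=1$ and all $p_{ia}=0$, a contradiction. If $\sum_ap_{ia}<1$, then $\mu_i=0$ and all $p_{ia}=1$, again a contradiction. So $p_i$ is a probability vector. If $p_{ia}>0$ and $b\neq a$, then $p_{ib}<1$ and so $U_{ia}\geq\mu_i\geq U_{ib}$. Thus every solution gives an equilibrium of the finite game.

Apply Theorem \ref{thm:main}. Present the resulting game using the monomials for player $1$, and the polynomials $H_j$ and $\Omega^2$ of Lemma \ref{lem:finite} for player $2$. Each $p_{ia}$ is $R$ times a single generalized moment, so this is an SL-reduction. For $n>2$, add players who affect no payoffs.
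\end{proof}

The use of generalized moments matters only for the format of an SL-reduction. The ordinary moments determine them by a rational linear map of polynomial size. So finding the ordinary moments of an equilibrium of a game on the square, exactly or to polynomially many bits, is as hard as the corresponding task for three-player finite games.

Some growth of the rank is needed in these reductions. For a fixed number of players and fixed rank, the support bound of \cite{sop} describes an equilibrium by a first-order formula in a bounded number of real variables. Quantifier elimination \cite{bpr} then finds one exactly, in algebraic numbers, in polynomial time.

\begin{theorem}
\label{thm:er}
For games on the square, deciding whether some equilibrium gives player $1$ a payoff of at least $1$ is $\ER$-complete. Deciding whether there is more than one equilibrium is $\ER$-hard.
\end{theorem}

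\begin{proof}
For membership, quantify existentially over $d+2$ atoms and masses for each player, and over a solution of \eqref{eq:roots} for each player's payoff polynomial $p$. Require that player's payoff to be at least every $p(t_{1,j})$, and require player $1$'s payoff to be at least $1$. This formula is correct by Lemma \ref{lem:roots}.

It is $\ER$-hard to decide whether polynomials of degree at most two with integer coefficients have a common zero in the unit ball \cite{schaefer}. After adding a slack variable for the ball and rescaling, we may ask instead whether rational quadratics $p_j$ have a common zero $v\in[0,1]^k$. For $\xi=(\xi_0,v)\in[0,1]^{k+1}$ let
\[
F(\xi)=\Bigl(1-\clip\bigl((1-\xi_0)^2+\textstyle\sum_jp_j(v)^2\bigr)\Bigr)\,\xi .
\]
The fixed points of $F$ are the origin and the points $(1,v)$ with $v$ a common zero. Its gate values have a bound of polynomial bit length. Apply Lemma \ref{lem:circuit}, and then Theorem \ref{thm:main} with $\pi_1=\xi_0$. If there is no common zero, the game has one equilibrium, with payoff $0$ to player $1$. Otherwise it also has an equilibrium with payoff $1$.
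\end{proof}

\subsection{Zero-sum games}

The semidefinite program of \cite{parrilo} yields nearly optimal strategies of a zero-sum game on the square. We show that it is a different matter to find a strategy near an optimal one.

The problem PosSLP asks whether an integer, given by a straight-line program over $+,-,\times$ starting from $1$, is positive \cite{abkm}. It captures polynomial-time computation with unit-cost exact rational arithmetic. Tarasov and Vyalyi \cite{tv} reduced it to general semidefinite feasibility. Here the only convex sets available are moment spaces of an interval.

\begin{theorem}
\label{thm:zerosum}
The following problem is PosSLP-hard. Given a zero-sum game on the square of degree $d$ and an integer $b$ in unary, find the first $d$ moments of an optimal strategy of player $1$, each to within $2^{-b}$. This remains true when that strategy is unique.
\end{theorem}

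\begin{proof}
Replacing the given integer $Z$ by $2Z-1$, assume it is nonzero. Represent each intermediate integer as a ratio $p/q$ with $|p|\leq1$ and $0<q\leq1$. Use the pair $(pp',qq')$ for a product and $((pq'\pm p'q)/2,\,qq'/2)$ for a sum or difference. Write each multiplication as $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$. This gives a program
\[
v_k=g_k(v)=\ell_k(v)+\lambda_k(v)^2\qquad(1\leq k\leq m),
\]
where $\ell_k$ and $\lambda_k$ are affine in $v_1,\ldots,v_{k-1}$. Its values $v_k^*$ lie in $[-1,1]$, and $v_m^*$ has the sign of the integer.

\emph{The game.} Let $N=2m+4$. Let $r_v$ be the polynomial of degree at most $m+1$ with $r_v(a_k)=\lambda_k(v)$ for $k\leq m$ and $r_v(a_{N-1})=r_v(a_N)=0$. Then $\deg r_v^2<N$. Extend the program by the steps $v_k=g_k(v)=r_v(a_k)^2$, with $\ell_k=0$, for $m<k\leq N-2$. Also put $g_{N-1}(v)=v_m$ and $r^*=r_{v^*}$.

All the $g_k$ and $r_v$ depend only on $v_1,\ldots,v_m$. So we can compute from the coefficients a number $B\geq1$ that exceeds all $|v_k^*|$, $|\partial_kg_l(v^*)|$, $\|L_i'\|$, and $\|r^*\|$. Put $\epsilon=1/(8NB)$, and define $Q$ by \eqref{eq:Q} with $C=2B$ and $\theta=\epsilon^N$.

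Player $2$'s actions are the $N+1$ vertices of the simplex
\[
Y=\Bigl\{(v,t,t')\in\Rm^{N-2}\times\Rm^2:\ v_k\geq-B,\ \ t,t'\geq0,\ \ \textstyle\sum_k(v_k+B)+t+t'\leq3NB\Bigr\}.
\]
We identify her mixed strategies with the points $\eta\in Y$. Let
\[
\phi(\eta)=-\sum_{k=1}^{N-2}\epsilon^kv_k-2\epsilon^{N-1}t+\epsilon^{N-1}t' .
\]
Let $s_\eta$ be the polynomial of degree less than $N$ with values
\[
s_\eta(a_k)=\phi+v_k-\ell_k(v)\ \ (k\leq N-2),\qquad s_\eta(a_{N-1})=\phi+t-t'-v_m,\qquad s_\eta(a_N)=\phi .
\]
Player $1$ pays her $c_\eta(x)$, where $c_\eta=Q^2-2Qr_v+s_\eta$. This is affine in $\eta$.

\emph{Its solution.} Let $\eta^*=(v^*,(v_m^*)_+,(-v_m^*)_+)$. At every node, $s_{\eta^*}-(r^*)^2$ equals $\phi(\eta^*)$. So $c_{\eta^*}=(Q-r^*)^2+\phi(\eta^*)$. The best responses to $\eta^*$ are therefore the strategies supported on the roots of $Q-r^*$. For such a strategy $\sigma$, with weights $w$, \eqref{eq:weights} gives
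\[
\int c_\eta\,d\sigma=\sum_iw_i\bigl(r^*(a_i)^2-2r^*(a_i)r_v(a_i)+s_\eta(a_i)\bigr).
\]
The derivatives of this affine function in $t$ and $t'$ are $w_{N-1}-2\epsilon^{N-1}$ and $\epsilon^{N-1}-w_{N-1}$. The only constraint of $Y$ that is tight at $\eta^*$ is one of $t\geq0$ and $t'\geq0$. Hence $\eta^*$ is a best response to $\sigma$ if and only if
\begin{equation}
\label{eq:kkt}
w_{N-1}=\begin{cases}2\epsilon^{N-1}&\text{if }v_m^*>0,\\ \epsilon^{N-1}&\text{if }v_m^*<0,\end{cases}
\qquad
w_k=\epsilon^k+\sum_{l=k+1}^{N-1}w_l\,\partial_kg_l(v^*)\quad(k\leq N-2).
\end{equation}
Together with $\sum_iw_i=1$, this triangular system has one solution. By downward induction, $\epsilon^k/2\leq w_k\leq2\epsilon^k$ for $k<N$, because the sum in \eqref{eq:kkt} has absolute value at most $2NB\epsilon^{k+1}=\epsilon^k/4$. Also $w_N\geq1-2N\epsilon\geq3/4$. So all the weights are at least $\theta$.

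By Lemma \ref{lem:quad}, exactly one strategy $\sigma^*$ forms an equilibrium with $\eta^*$. In a zero-sum game, every optimal strategy of player $1$ forms an equilibrium with every optimal strategy of player $2$. So $\sigma^*$ is his only optimal strategy.

Pass to the square by Lemma \ref{lem:finite}. By \eqref{eq:kkt}, knowing $\int L_{N-1}\,d\sigma^*$ to within $\epsilon^{N-1}/3$ reveals the sign of $v_m^*$. Polynomially many bits of the moments suffice for this.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The divide between two and three players in the theory of exact equilibria of finite games disappears once one player may choose from an interval. Nonemptiness, compactness, and semialgebraicity are the only restrictions on the equilibrium payoff sets of games on the square, and the exact equilibrium problem for these games is FIXP-complete. This supports the doubt expressed in \cite{sop} about exact pivoting methods. An exact algorithm for games on the square would, after a polynomial-time reduction, solve finite and polynomial games with any fixed number of players.

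Our constructions let the rank grow with the set being realized. We do not know whether some fixed rank already gives every nonempty compact semialgebraic subset of the plane as a payoff set. They also let the rank of $u_1+u_2$ grow, so they leave open the exact complexity of the polynomial analogues of the classes of Kannan and Theobald \cite{kt}. For zero-sum games, Theorem \ref{thm:zerosum} gives a lower bound and semidefinite programming gives an upper bound. Closing that gap is a further open problem.

\end{document}
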